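# A Short Convergence Proof for the Distributed Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the *distributed quasi-Newton* (DQN) method of Shorinwa and Schwager reaches consensus and converges to the optimal objective value on smooth convex problems. The proof treats DQN as a gradient method with delayed information and sums one telescoping inequality. The hypotheses originally stated for this result are insufficient, as we show by counterexamples. We therefore correct the step-size bound and require that the inverse-Hessian estimates do not degenerate too quickly. The corrected bound depends on neither the dimension, the spread of the step-sizes, nor the smallest eigenvalues of the estimates, and it is optimal up to an absolute factor. By a separate argument, we show that the iterates converge to a single minimizer when the estimates and the mean step-sizes are bounded away from zero.

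## I. Introduction

Many problems in estimation, planning, and control ask a group of agents to minimize a sum of functions, each known to only one agent. In the DQN method of Shorinwa and Schwager [1], every agent tracks the average gradient by communicating with its neighbors and multiplies the result by its own estimate of the inverse Hessian. The main result of [1], stated there as Lemma 1 and Theorems 1 and 2, is that the agents reach consensus, the average gradient vanishes, and the objective value tends to the optimum.

In this work, we derive these conclusions from two observations. First, each step decreases the objective by a multiple of its squared size, up to a term due to the error in the tracked gradient. Second, this error is at most a fixed weighted sum of the earlier step sizes, measured in the same way. Each step can therefore pay in advance for all the error it will cause.

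The result cannot be proved exactly as printed in [1], because it is false in that form. The stated step-size bound admits runs that do not converge, and positive-definite estimates can shrink fast enough to stall the method. We repair these two points and keep the rest of the generality: convex objectives without strong convexity, nonsymmetric mixing matrices, arbitrary initial points, and estimates and step-sizes that vary across agents and iterations. Our contributions are the following:

1. We prove consensus and convergence of the objective value in about a page, without a small-gain argument, a potential function, or parameters to tune.
2. We show that both repairs are needed and that our step-size bound is optimal up to a factor smaller than 13.
3. We address the further claim in [1] that the iterates converge to one point, for which the proof in [1] shows only that consecutive differences vanish.

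Section II reviews related work, and Sections III and IV introduce the notation and the problem. Section V states the results, Section VI tests their hypotheses on examples, and Section VII concludes. Appendices A–C contain the whole proof of the main result. Appendix D contains the additional argument for the third contribution.

## II. Related Work

*Small-gain* analyses of gradient tracking bound several error sequences in terms of one another and then close the resulting loop [2], [3]. The proof in [1] follows Xu, Zhu, Soh, and Xie [2]. It derives three coupled disagreement bounds, solves them using a lemma from [2], and substitutes the outcome into a quadratic inequality. It then assumes that the leading coefficient of this inequality is negative, which the stated step-size bound does not imply.

Later analyses treat quasi-Newton directions under uniform upper and lower bounds on the estimates, as Zhang et al. [4] had done for strongly convex problems. The closest work, and the simplest earlier proof covering DQN that we know, is that of Wu and Wang [5, Lemma 2.3 and Theorem 2.4]; see also [6]. They combine three recursions into a weighted *potential function* and tune four parameters in Young's inequality. Their theorem covers nonconvex objectives and other communication patterns. It assumes symmetric weights and a common constant step-size, whose bound is proportional to the lower bound on the estimates and contains the cube of the spectral gap. Our proof has no weights or parameters to choose. Its step-size bound is quadratic in the gap and does not involve the lower bound.

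The ingredients of our proof have precedents. Bounding the error of an outdated gradient by earlier steps, and absorbing it through $2ab\le a^2+b^2$, is the classical argument for partially asynchronous gradient methods [7, Ch. 7]. Measuring descent by the local steps is familiar from the analysis of SONATA [8]. Unrolled tracking recursions with kernels of the type $m\lambda^m$ appear in [9], [10]. We combine these ideas through one inner product, which absorbs the step-sizes, the estimates, and the extra mixing round of DQN.

Convergence to a single point usually rests on control of the changes in the metric [11], on a Łojasiewicz-type inequality [5], [12], or on a growth condition [13]. None of these is assumed in [1]. We use a finite-length lemma in the tradition of Manselli and Pucci [14] and of self-contracted curves and sequences [15], [16]. We know of no earlier statement of this lemma, and we prove it in full.

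## III. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm. For a matrix $\mathbf a\in\mathbb R^{N\times n}$ with rows $a_1^{\mathsf T},\dots,a_N^{\mathsf T}$, we set

$$
\|\mathbf a\|^2=\frac1N\sum_i|a_i|^2,\qquad \bar a=\frac1N\sum_i a_i,\qquad \tilde{\mathbf a}=\mathbf a-\bar a .
$$

Here and below, a vector is identified with the matrix having that vector in every row. Both $|\bar a|$ and $\|\tilde{\mathbf a}\|$ are at most $\|\mathbf a\|$. Since $N$ and $n$ are fixed, limits in this norm agree with limits in the spectral norm $\|\cdot\|_2$ used in [1]. We write $J=\frac1N\mathbf 1\mathbf 1^{\mathsf T}$, and $P_U$ for the orthogonal projection onto a subspace $U$.

The agents communicate through a mixing matrix $W=(w_{ij})$, where $w_{ij}=0$ unless $i=j$ or agents $i$ and $j$ are neighbors.

## IV. Problem Formulation

The $N$ agents seek to solve

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}
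$$

where only agent $i$ knows $f_i$. Assumptions 1–3 below are those of [1].

**Assumption 1.** Each $f_i$ is convex and coercive, and $\nabla f_i$ is $L$-Lipschitz.

It follows that $f$ attains its minimum $f^\star$ at some point $x^\star$, and that

$$
f(x+s)\le f(x)+\nabla f(x)^{\mathsf T}s+\tfrac L2|s|^2 .\tag{2}
$$

**Assumption 2.** The matrix $W$ is doubly stochastic (its entries are nonnegative, and its rows and columns sum to one), and $\lambda=\|W-J\|_2<1$.

Multiplication by $W$ thus preserves means and satisfies

$$
\|W\mathbf a\|\le\|\mathbf a\|,\qquad \|W\mathbf a-\bar a\|\le\lambda\|\tilde{\mathbf a}\| .\tag{3}
$$

## V. Distributed Unconstrained Optimization

Agent $i$ holds an iterate $x_i^{(k)}$, a gradient estimate $v_i^{(k)}$, an inverse-Hessian estimate $C_i^{(k)}$, and a step-size $\alpha_i^{(k)}>0$. Let $g_i^{(k)}=\nabla f_i(x_i^{(k)})$, $d_i^{(k)}=-C_i^{(k)}v_i^{(k)}$, and $\boldsymbol\alpha^{(k)}=\operatorname{diag}(\alpha_1^{(k)},\dots,\alpha_N^{(k)})$. Starting from any $\mathbf x^{(0)}$ and from $\mathbf v^{(0)}=\mathbf g^{(0)}$, DQN computes

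$$
\begin{aligned}
\mathbf z^{(k)}&=W\mathbf d^{(k)},\\
\mathbf x^{(k+1)}&=W\big(\mathbf x^{(k)}+\boldsymbol\alpha^{(k)}\mathbf z^{(k)}\big),\\
\mathbf v^{(k+1)}&=W\big(\mathbf v^{(k)}+\mathbf g^{(k+1)}-\mathbf g^{(k)}\big).
\end{aligned}\tag{4}
$$

The estimates may come from BFGS, DFP, or another scheme, possibly followed by a projection. As in [1], the analysis does not depend on the update formula.

**Assumption 3.** Each $C_i^{(k)}$ is symmetric and satisfies $0\prec C_i^{(k)}\preceq\gamma I$.

Let $\alpha_{\max}=\sup_{i,k}\alpha_i^{(k)}$, let $\bar\alpha^{(k)}$ be the mean step-size, and let $r_\alpha=\alpha_{\max}/\inf_k\bar\alpha^{(k)}$. In [1], convergence is asserted under Assumptions 1–3 and the bound

$$
\alpha_{\max}\gamma L<\frac{1-\lambda}{\lambda^3(1+r_\alpha)\sqrt{\min\{n,N\}}}.\tag{5}
$$

Section VI shows that this does not suffice. In place of (5), we use the two conditions

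$$
\alpha_{\max}\gamma L<2\Big(\frac{1-\lambda}{1+\lambda}\Big)^2,\tag{6}
$$

$$
\sum_{k\ge0}\sigma_k=\infty,\quad\text{where }\ \sigma_k=\bar\alpha^{(k)}\min_i\lambda_{\min}\big(C_i^{(k)}\big).\tag{7}
$$

**Remark 1.** Suppose that $r_\alpha<\infty$, as (5) requires. Then (7) holds whenever the eigenvalues of the estimates are bounded away from zero, and even when they decay like $1/k$. An agent can enforce this by clipping eigenvalues in the projection step that [1] already allows.

The following lemma controls the mean iterate.

**Lemma 1 (Mean Sequence).** *Under Assumptions 1–3 and (6),*

$$
\sum_{k\ge0}\Big(\|\boldsymbol\alpha^{(k)}\mathbf z^{(k)}\|^2+\|\tilde{\mathbf x}^{(k)}\|^2+\|\tilde{\mathbf v}^{(k)}\|^2\Big)<\infty .\tag{8}
$$

*In particular, $\bar x^{(k+1)}-\bar x^{(k)}=\overline{\boldsymbol\alpha^{(k)}\mathbf z^{(k)}}\to0$. If (7) also holds, then $f(\bar x^{(k)})\to f^\star$, $\mathbf v^{(k)}\to0$, and $\bar g^{(k)}=\bar v^{(k)}\to0$.*

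*Proof.* See Appendix A. ∎

The two main theorems transfer these conclusions to the individual agents.

**Theorem 1 (Consensus).** *Suppose that Assumptions 1–3 and (6) hold, together with either (7) or $\inf_{i,k}\alpha_i^{(k)}>0$. Then*

$$
\|\tilde{\mathbf x}^{(k)}\|\to0,\qquad\|\tilde{\mathbf v}^{(k)}\|\to0,\qquad\|\tilde{\mathbf z}^{(k)}\|\to0 .
$$

*Proof.* See Appendix B. ∎

**Theorem 2 (Objective Value).** *Under Assumptions 1–3, (6), and (7),*

$$
\frac1N\sum_{i=1}^N f_i\big(x_i^{(k)}\big)\to f^\star .
$$

*Moreover, the iterates of each agent are bounded, and all their cluster points minimize $f$.*

*Proof.* See Appendix C. ∎

When the minimizer is unique, Theorem 2 shows that every agent converges to it. When there are several minimizers, the iterates can drift among them forever (Section VI-C). A uniform version of (7) rules this out.

**Theorem 3 (Iterates).** *Under Assumptions 1–3 and (6), if $\inf_k\sigma_k>0$, then the iterates of all agents converge to the same minimizer of $f$.*

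*Proof.* See Appendix D. ∎

## VI. Evaluation of the Hypotheses

All the examples satisfy Assumptions 1–3 with $L=\gamma=1$ and use a common constant step-size $\alpha$. If the agents start at the same point and use the same estimates, they remain in agreement, and (4) reduces to $x^{(k+1)}=x^{(k)}-\alpha C^{(k)}\nabla f(x^{(k)})$, because the $f_i$ in each example are identical.

### A. Step-Size

Let $n=1$, $f_i(x)=x^2/2$, and $C_i^{(k)}=1$, the exact inverse Hessian. Condition (5) reads $\alpha<(1-\lambda)/(2\lambda^3)$.

*1) Fast mixing.* Start every agent at $1$ and take $\alpha=2$. Then $x^{(k)}=(-1)^k$, and the objective value stays at $1/2$. Along this run, BFGS and DFP both return $C_i^{(k)}=1$. Condition (5) holds for every $0<\lambda<1/2$, so Lemma 1 and Theorem 2 of [1] fail as stated.

*2) Slow mixing.* Let $N=4$ and $W=(1-\lambda)J+\lambda\Pi$, where $\Pi$ is the cyclic shift and $0<\lambda<1$. Then $\|W-J\|_2=\lambda$, and $W$ has a mean-zero eigenvector with eigenvalue $\mu=\mathrm i\lambda$. (The effect of such eigenvalues on gradient tracking is studied in [10].) Along this eigenvector, (4) is the linear map

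$$
x^+=\mu(x-\alpha\mu v),\qquad v^+=\mu(v+x^+-x).
$$

Its characteristic polynomial $(\theta-\mu)^2+\alpha\mu^3(\theta-1)$ has the root

$$
\theta=\mu\Big(1+\tfrac12\alpha\lambda^2+\sqrt{\tfrac14\alpha^2\lambda^4+\alpha\lambda^2+\mathrm i\alpha\lambda}\,\Big).
$$

The principal square root has real part at least $\lambda\sqrt\alpha$. Hence $|\theta|>\lambda+\lambda^2\sqrt\alpha\ge1$ whenever $\alpha\ge(1-\lambda)^2/\lambda^4$.

The initial state $(1,1)$ is mapped to a nonzero multiple of $(1,\mu)$. These two states span $\mathbb C^2$, so the orbit is unbounded. Its $x$-coordinate is unbounded as well, since $|\mu|<1$ would otherwise keep $v$ bounded. The real or the imaginary part of the eigenvector therefore gives a real initial point for which $\tilde{\mathbf x}^{(k)}$ is unbounded. For $\lambda>2/3$, condition (5) admits such an $\alpha$, so it does not guarantee consensus either.

Together, these examples show that a sufficient bound on $\alpha_{\max}\gamma L$ depending only on $\lambda$ cannot exceed $\min\{2,(1-\lambda)^2/\lambda^4\}$. The ratio of this quantity to the bound in (6) is

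$$
\min\Big\{\frac{(1+\lambda)^2}{(1-\lambda)^2},\ \frac{(1+\lambda)^2}{2\lambda^4}\Big\}.
$$

It tends to $1$ as $\lambda\to0$ and to $2$ as $\lambda\to1$. It is always below $13$, because the first entry increases, the second decreases, and both are below $13$ at $\lambda=0.56$.

### B. Degenerating Estimates

Fix any $\alpha\in(0,1)$, keep $f_i(x)=x^2/2$, and start every agent at $1$. Given any summable sequence $\sigma_k\in(0,\alpha]$, take $C^{(k)}=\sigma_k/\alpha$. Then $x^{(k)}=\prod_{j<k}(1-\sigma_j)$ has a positive limit. Thus (7) cannot be dropped, however small the step-size.

Imposing the secant equation does not help. Let $n=2$, $f_i(x)=|x|^2/2$, $x^{(0)}=(1,1)$, and $C^{(0)}=\operatorname{diag}(1,\frac12)$. Set

$$
C^{(k+1)}=P_k+\varepsilon_k(I-P_k),\qquad 0<\varepsilon_k<1,
$$

where $P_k$ projects onto the span of $s^{(k)}=x^{(k+1)}-x^{(k)}$. The gradient difference equals $s^{(k)}$, so the secant equation holds.

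Let $\Lambda_k$ be the line through $x^{(k)}$ and $x^{(k+1)}$; the line $\Lambda_0$ misses the origin. Since $0\prec\alpha C^{(k)}\prec I$, we have $s^{(k)\mathsf T}x^{(k+1)}<0$, and so $P_kx^{(k+1)}\ne0$. Consequently $\Lambda_{k+1}\to\Lambda_k$ as $\varepsilon_k\to0$. We can therefore choose the $\varepsilon_k$ successively so that $\operatorname{dist}(0,\Lambda_k)>\frac12\operatorname{dist}(0,\Lambda_0)$ for all $k$. The iterates then stay away from the minimizer.

### C. Drift Among Minimizers

Fix $\alpha\in(0,1)$ satisfying (6), let $f_i(a,b)=\frac12\max\{|a|-1,0\}^2+\frac12b^2$, and start every agent at $(0,1)$. Take

$$
C^{(k)}=\frac12\begin{pmatrix}1&\pm\sqrt{\varepsilon_k}\\ \pm\sqrt{\varepsilon_k}&2\varepsilon_k\end{pmatrix},\qquad\varepsilon_k=\frac1{2k+2}.
$$

The trace is at most $1$ and the determinant is $\varepsilon_k/4$. Hence $\frac{\varepsilon_k}4I\preceq C^{(k)}\preceq I$, and (7) holds.

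While $|a_k|\le1$, we have $b_{k+1}=(1-\alpha\varepsilon_k)b_k$ and $a_{k+1}=a_k\mp\frac12\alpha\sqrt{\varepsilon_k}\,b_k$. The increments of $a_k$ are smaller than $1/2$ and of exact order $k^{-(1+\alpha)/2}$, so their lengths have infinite sum. Choose the signs so that $a_k$ increases until it passes $1/2$, decreases until it passes $-1/2$, and so on. The iterates do not converge. Thus (7) alone is not enough for Theorem 3.

## VII. Conclusion

Convergence of DQN follows from a descent inequality and a bound on the gradient error by earlier steps. The resulting conditions correct those of [1], and the step-size bound becomes the classical $\alpha_{\max}\gamma L<2$ under exact averaging. We have not determined the exact step-size threshold for $\lambda>0$, or whether unmodified BFGS and DFP updates satisfy (7) automatically under the other hypotheses. The equality-constrained variant of DQN, whose convergence is stated without proof in [1], is outside the scope of this paper.

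## Appendix A: Proof of Lemma 1

If $\lambda=0$, replace it by a positive number so small that (6) still holds; the bounds (3) remain valid. Write $h=\alpha_{\max}\gamma$ and $\mathbf u^{(k)}=\boldsymbol\alpha^{(k)}\mathbf z^{(k)}$. An omitted superscript means iteration $k$.

Taking means in (4) gives $\bar x^{(k+1)}=\bar x+\bar u$ and, by induction, $\bar v=\bar g$. Since $|\bar g-\nabla f(\bar x)|\le L\|\tilde{\mathbf x}\|$, the gradient error satisfies

$$
\|\mathbf v-\nabla f(\bar x)\|\le\|\tilde{\mathbf v}\|+L\|\tilde{\mathbf x}\|=:\delta_k .\tag{9}
$$

*Descent.* Define an inner product, with norm $\|\cdot\|_k$, and a measure of the step by

$$
\langle\mathbf a,\mathbf b\rangle_k=\frac1N\sum_{i,j}\alpha_iw_{ij}\,a_j^{\mathsf T}C_jb_j,\qquad p_k=\sqrt h\,\|\mathbf v\|_k .
$$

The columns of $W$ sum to one, so $\|\mathbf a\|_k\le\sqrt h\,\|\mathbf a\|$. Since $u_i=-\alpha_i\sum_jw_{ij}C_jv_j$, Jensen's inequality and $C_j^2\preceq\gamma C_j$ give

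$$
\|\mathbf u\|^2\le\frac1N\sum_{i,j}\alpha_i^2w_{ij}|C_jv_j|^2\le p_k^2 .
$$

By the Cauchy–Schwarz inequality and (9),

$$
\nabla f(\bar x)^{\mathsf T}\bar u=-\langle\nabla f(\bar x),\mathbf v\rangle_k=-\|\mathbf v\|_k^2+\langle\mathbf v-\nabla f(\bar x),\mathbf v\rangle_k\le-\frac{p_k^2}h+\delta_kp_k .
$$

Hence (2) yields

$$
f(\bar x^{(k+1)})\le f(\bar x^{(k)})-\Big(\frac1h-\frac L2\Big)p_k^2+\delta_kp_k .\tag{10}
$$

*Delay.* The increment $\mathbf x^{(k+1)}-\mathbf x=(W-I)\tilde{\mathbf x}+W\mathbf u$ has norm at most $2\|\tilde{\mathbf x}\|+p_k$. Applying (3) to (4), we obtain

$$
\|\tilde{\mathbf x}^{(k+1)}\|\le\lambda\big(\|\tilde{\mathbf x}\|+p_k\big),\qquad
\|\tilde{\mathbf v}^{(k+1)}\|\le\lambda\big(\|\tilde{\mathbf v}\|+2L\|\tilde{\mathbf x}\|+Lp_k\big),
$$

and so $\delta_{k+1}\le\lambda\delta_k+2L\lambda(\|\tilde{\mathbf x}\|+p_k)$. Count the initial disagreement as one earlier step, by setting $p_{-1}=\delta_0/(L\lambda)$ and $p_j=0$ for $j<-1$. Induction on $k\ge0$ then gives

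$$
\|\tilde{\mathbf x}^{(k)}\|\le\sum_{m\ge1}\lambda^mp_{k-m},\qquad \delta_k\le2L\sum_{m\ge1}m\lambda^mp_{k-m}.\tag{11}
$$

*Summation.* Let $S=\sum_{m\ge1}m\lambda^m=\lambda/(1-\lambda)^2$. Condition (6) says exactly that

$$
\kappa:=\frac1h-\frac L2-2LS=\frac1h-\frac L2\Big(\frac{1+\lambda}{1-\lambda}\Big)^2>0 .
$$

Substitute (11) into (10) and use $2p_{k-m}p_k\le p_{k-m}^2+p_k^2$:

$$
f(\bar x^{(k+1)})\le f(\bar x^{(k)})-\kappa p_k^2+L\sum_{m\ge1}m\lambda^m\big(p_{k-m}^2-p_k^2\big).\tag{12}
$$

For each $m$, telescoping gives $\sum_{k=0}^T(p_{k-m}^2-p_k^2)\le p_{-1}^2$. Thus, for every $T$,

$$
\kappa\sum_{k=0}^Tp_k^2\le f(\bar x^{(0)})-f^\star+LSp_{-1}^2 .
$$

So $(p_k)$ is square-summable. By (11) and the triangle inequality in $\ell^2$, so is $(\delta_k)$. This proves (8).

*Optimality.* By (10), the increments of $f(\bar x^{(k)})$ are bounded above by the summable numbers $\delta_kp_k$. Since $f\ge f^\star$, the values $f(\bar x^{(k)})$ converge, and $\bar x^{(k)}$ is bounded by coercivity. The rows of $W$ sum to one, so the definition of $\sigma_k$ and (9) give

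$$
\sqrt{\sigma_k}\,|\nabla f(\bar x)|\le\|\nabla f(\bar x)\|_k\le p_k/\sqrt h+\sqrt h\,\delta_k .\tag{13}
$$

The right side is square-summable. Under (7), it follows that $\liminf_k|\nabla f(\bar x^{(k)})|=0$. Convexity gives $f(\bar x)-f^\star\le|\nabla f(\bar x)|\,|\bar x-x^\star|$, so the limit of $f(\bar x^{(k)})$ is $f^\star$.

Finally, (2) with $s=-\nabla f(\bar x)/L$ gives $|\nabla f(\bar x)|^2\le2L(f(\bar x)-f^\star)\to0$. By (9), $\mathbf v^{(k)}\to0$, and hence $\bar g^{(k)}=\bar v^{(k)}\to0$. ∎

## Appendix B: Proof of Theorem 1

The first two limits follow from (8). If (7) holds, then $\|\tilde{\mathbf z}^{(k)}\|\le\|\mathbf z^{(k)}\|\le\gamma\|\mathbf v^{(k)}\|\to0$ by Lemma 1. If instead the step-sizes are bounded away from zero, then $\mathbf z^{(k)}\to0$ by (8). ∎

## Appendix C: Proof of Theorem 2

By Lemma 1, $f(\bar x^{(k)})\to f^\star$ and $x_i^{(k)}-\bar x^{(k)}\to0$. All iterates are therefore bounded, by coercivity. Each $f_i$ is uniformly continuous on bounded sets, so $\frac1N\sum_if_i(x_i^{(k)})\to f^\star$ and $f(x_j^{(k)})\to f^\star$ for every agent $j$. The latter limit shows that every cluster point minimizes $f$. ∎

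## Appendix D: Proof of Theorem 3

We first show that a bounded sequence has finite length if each point is separated from all later points by a margin proportional to the next step.

**Lemma 2 (Finite Length).** *Let $(\xi_k)_{k\ge0}$ and $(n_k)_{k\ge0}$ be bounded sequences in $\mathbb R^\nu$ such that*

$$
n_k^{\mathsf T}(\xi_k-\xi_j)\ge|\xi_{k+1}-\xi_k|\qquad\text{for all }j>k .
$$

*Then $\sum_k|\xi_{k+1}-\xi_k|<\infty$.*

*Proof.* Suppose that the sum is infinite. A *block* $B$ is a nonempty finite interval of indices, with length $\ell(B)=\sum_{k\in B}|\xi_{k+1}-\xi_k|$. An *$(r,R)$-certificate* for $B$ consists of a point $\zeta=\xi_k$ with $k\in B$, a vector $q$ with $|q|\le R$, and an $r$-dimensional subspace $U$, such that

$$
q^{\mathsf T}(\zeta-\xi_j)\ge\ell(B)+|P_U(\zeta-\xi_j)|\qquad\text{for all }j>\max B.\tag{14}
$$

We show that, for every $r\ge0$, the indices can be partitioned into blocks having $(r,R)$-certificates with a common $R$. This is impossible for $r=\nu+1$.

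For $r=0$, the singletons have certificates by hypothesis. Suppose that $B_1,B_2,\dots$ is such a partition for $r$, listed in order, with certificates $(\zeta_a,q_a,U_a)$. Divide the ball of radius $R$ into $K$ cells of diameter at most $1$, and let $\eta=1/(4K)$. A *run* is a finite union of consecutive blocks. Call it *flat* if $\operatorname{dist}(q_a,U_b)\le\eta$ for all its blocks $B_a,B_b$, including $a=b$.

*Flat runs have bounded length.* Let $G$ be a flat run. For some cell, the blocks of $G$ whose vectors lie in that cell have total length at least $\ell(G)/K$. Let their indices be $a_1<\dots<a_t$, and put $q=q_{a_t}$.

The component of $q-q_{a_s}$ in $U_{a_s}$ has norm at most $1$, and its orthogonal component has norm at most $2\eta$. For $s<t$ and $\Delta_s=\zeta_{a_s}-\zeta_{a_{s+1}}$, inequality (14) therefore gives

$$
q^{\mathsf T}\Delta_s\ge q_{a_s}^{\mathsf T}\Delta_s-|P_{U_{a_s}}\Delta_s|-2\eta|\Delta_s|\ge\ell(B_{a_s})-2\eta|\Delta_s| .
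$$

Add these inequalities to $q^{\mathsf T}(\zeta_{a_t}-\xi_j)\ge\ell(B_{a_t})$, and use $\sum_s|\Delta_s|\le\ell(G)$. The result is

$$
q^{\mathsf T}(\zeta_{a_1}-\xi_j)\ge\frac{\ell(G)}{2K}\qquad\text{for all }j>\max G.\tag{15}
$$

Since $(\xi_k)$ is bounded, flat runs have uniformly bounded length. Every tail has infinite length, so we can partition the indices into successive runs, ending each at the first block that makes it non-flat.

*Each of these runs gains a dimension.* Let $G$ be one of them, and write $\ell=\ell(G)$. Either its last block or the flat run formed by its other blocks has length at least $\ell/2$. By (14) or (15), there are a point $\zeta=\xi_k$ with $k\in G$ and a vector $q$ with $|q|\le R$ such that

$$
\ell\le4Kq^{\mathsf T}e\qquad\text{for every }e=\zeta-\xi_j\text{ with }j>\max G.\tag{16}
$$

Choose blocks $B_a,B_b$ of $G$ with $\operatorname{dist}(q_a,U_b)>\eta$. The subspace $U'=U_b+\mathbb Rq_a$ has dimension $r+1$, and with $A=1+(R+1)/\eta$,

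$$
|P_{U'}e|\le|P_{U_b}e|+\frac{|(q_a-P_{U_b}q_a)^{\mathsf T}e|}{\eta}\le A\big(|P_{U_b}e|+|q_a^{\mathsf T}e|\big).
$$

Both $\zeta_a$ and $\zeta_b$ lie within distance $\ell$ of $\zeta$. Thus (14) gives $|P_{U_b}e|\le q_b^{\mathsf T}e+(R+1)\ell$ and $q_a^{\mathsf T}e\ge-R\ell$. The latter implies $|q_a^{\mathsf T}e|\le q_a^{\mathsf T}e+2R\ell$. Combining these bounds with (16), we get

$$
\ell+|P_{U'}e|\le\Big[A(q_a+q_b)+4K\big(1+A(3R+1)\big)q\Big]^{\mathsf T}e .
$$

The vector in brackets does not depend on $j$, and its norm is at most a constant $R'$ depending only on $R$ and $K$. Each of the runs therefore has an $(r+1,R')$-certificate, which completes the induction. ∎

*Proof of Theorem 3.* We keep the notation of Appendix A and record the earlier steps in one extra coordinate. Let

$$
S_m=\sum_{l\ge m}l\lambda^l,\qquad t_k=\Big(\sum_{m\ge1}S_mp_{k-m}^2\Big)^{1/2},\qquad D_k=\sum_{m\ge1}m\lambda^mp_{k-m}^2 .
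$$

Since $m+j\le m(1+j)$ for $j\ge0$, we have $m\lambda^m\le S_m\le m\lambda^m/(1-\lambda)^2$. Hence $(1-\lambda)^2t_k^2\le D_k\le t_k^2$. Shifting the index gives

$$
t_k^2-t_{k+1}^2=D_k-Sp_k^2,\tag{17}
$$

which is the sum appearing in (12).

Put $\xi_k=(\bar x^{(k)},t_k)$, $\rho_k=p_k+t_k$, and

$$
\Phi(x,t)=f(x)+\Big(L+\frac\kappa{2S}\Big)t^2 .
$$

The function $\Phi$ is convex and coercive. There are constants $c_1,c_2,c_3>0$, independent of $k$, with the following properties.

- By (12) and (17), $\Phi(\xi_k)-\Phi(\xi_{k+1})\ge\frac\kappa2p_k^2+\frac\kappa{2S}D_k\ge c_1\rho_k^2$. In particular, $(\xi_k)$ is bounded.
- Since $|\bar u^{(k)}|\le p_k$ and $t_{k+1}\le t_k+\sqrt S\,p_k$, we have $|\xi_{k+1}-\xi_k|\le c_2\rho_k$.
- By (11) and the Cauchy–Schwarz inequality, $\delta_k\le2L\sqrt S\,t_k$. Then (13) and $\inf_k\sigma_k>0$ give $|\nabla\Phi(\xi_k)|\le c_3\rho_k$.

For $j>k$, convexity and the first property yield

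$$
\nabla\Phi(\xi_k)^{\mathsf T}(\xi_k-\xi_j)\ge\Phi(\xi_k)-\Phi(\xi_j)\ge c_1\rho_k^2 .
$$

Lemma 2 therefore applies with $n_k=c_2\nabla\Phi(\xi_k)/(c_1\rho_k)$, or $n_k=0$ when $\rho_k=0$. Hence $\bar x^{(k)}$ converges. By Lemma 1, its limit minimizes $f$ and is also the limit of every $x_i^{(k)}$. ∎
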